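\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\alph*),itemsep=2pt}

\def\Z{\mathbb Z}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\cS{\mathcal S}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cC{\mathcal C}
\DeclareMathOperator{\KL}{KL}

\title{Exact error exponents for context tree selection from functional
data with arbitrary background activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a brain exposed to random stimuli respond to their contexts? The
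existing procedure for retrieving a context tree from functional
responses assumes that they are independent given the stimuli. We allow
instead any background activity that is independent of the stimuli,
which come from a known, stationary, irreducible chain with a finite
context tree. We construct one statistic that is valid under all such
backgrounds. For every stationary ergodic recording it gathers evidence
against each tree at the best possible exponential rate, which we
identify. It yields a selection procedure that is strongly consistent
for these recordings and needs no moment condition and no bound on the
height. When the responses are in fact conditionally independent, the
statistic attains the optimal trade-off between the two error exponents,
and the procedure attains an explicit optimal underestimation exponent.
For aperiodic stimuli this exponent is as good as if independence had
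been assumed. For periodic stimuli, exactly the dependence that the
phase can explain is lost. This includes a branch of the Quaternary tree
used in EEG experiments, and a small change of that chain recovers it.
\end{abstract}

\section{Introduction}

A volunteer listens to beats drawn from a stochastic chain while an
electroencephalogram (EEG) is recorded. Each beat comes with a chunk of
signal, which is a function of time. If the brain picks up the structure
of the chain, each chunk should depend on the past beats through their
\emph{context}, in the sense of \citet{Rissanen}. Can the tree of these
contexts be read off the recording?

\citet{Duarte} turned this question into a problem of model selection.
They assume that, given the stimuli, the chunks are independent, each
with a law determined by its context. They prune a tree of bounded height
with Kolmogorov--Smirnov tests on random projections. Under moment,
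continuity and identifiability conditions, they show that a suitable
threshold makes the limiting error probability as small as desired.
\citet{Hernandez} used the method to retrieve trees from EEG data.

Two things remain to be understood. First, a brain has slow waves and
rhythms of its own, which tie the chunks together. Which conclusions
survive when this background is not modeled? Second, how fast can any
method find the tree, and what does it cost to give up the model?

We answer both questions at the exponential scale. The stimulus chain is
assumed known, stationary and irreducible, with a finite tree. The only
assumption on the background is that it is independent of the stimuli.

\begin{itemize}
\item For every stationary ergodic recording, the best rate of evidence
against a tree is the least rate of information about the stimuli that a
background must carry for that tree to explain the recording. A single
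statistic attains this rate for all such recordings
(Theorem~\ref{thm:rate}).
\item For conditionally independent chunks with arbitrary laws, the same
statistic has the best type II error exponent at every exponential level,
with at most one exceptional level (Theorem~\ref{thm:trade}). The
resulting selection procedure has the best underestimation exponent,
given by a closed formula. If the chain is aperiodic, no procedure does
better even if it need only be consistent for conditionally independent
chunks (Theorem~\ref{thm:select}).
\item For ergodic recordings there is no intermediate regime. Either
evidence against a tree grows exponentially, or no test has power above
$d$ times its level, where $d$ is the period of the chain. The second case
occurs for the chains used in the experiments
(Proposition~\ref{prop:eeg}).
\end{itemize}

Optimality of a universal test in the sense of error exponents goes back
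to \citet{Hoeffding}. For order selection it was developed by
\citet{Finesso}, \citet{Gassiat} and \citet{Chambaz}, who work within
Markov, hidden Markov and independent models. We use their
change-of-measure approach to lower bounds. Here each tree is a
hypothesis containing processes of arbitrary memory, and most of the
background is never observed.

For the tree with a single context our hypothesis is independence.
Exponents for this case, with i.i.d.\ finite-valued alternatives, are in
\citet{Tomamichel}; see also \citet{Permuter}. \citet{YaoZhou} show that
shared eigenfrequencies obstruct consistent tests of independence, and
\citet{Ryabko} gives a general criterion for testability of finite-valued
ergodic processes. Neither gives exponents. Testing by compression is
used by \citet{RyabkoAstola}, and betting on an input of known law by
\citet{Grunwald}.

Our backgrounds are the potential outcomes of time series experiments
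\citep{Bojinov}. In that setting \citet{LiuZhong} test the length of the
memory with conditional randomization tests, in the manner of
\citet{Athey}. Proposition~\ref{prop:gold} gives a recording against
which tests of this kind have no power, while our evidence grows
exponentially. \citet{Gao} prove that uniform power against a richer
model of this type is impossible. Accordingly, our statements about power
concern each recording separately. Finally, a background resembles the
hidden variable of a Bell experiment. There, evidence has been measured by
relative entropy \citep{vanDam}, and failure of locality by the
information that the hidden variable must have about the inputs
\citep{Barrett}. We borrow both ideas.

Section~\ref{sec:informal} explains the method in words, and
Section~\ref{sec:model} gives the definitions.
Section~\ref{sec:selection} contains the procedure and the three
theorems. Section~\ref{sec:case} treats two case studies. All proofs are
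in the Appendix.

\section{Informal presentation of the approach}
\label{sec:informal}

Fix a candidate tree $\tau$. Imagine a table with one row for each time
and one column for each context of $\tau$. The entry in row $k$ and
column $w$ is the chunk that would be recorded at time $k$ if the context
were $w$. To say that $\tau$ drives the response is to say that this
table could have been filled in before the stimuli were drawn. The
experiment reveals one entry in each row.

We have no model for the table, but we know the law of the stimuli. We
therefore forecast the stimuli from the table, as follows.

\begin{enumerate}[label=\arabic*.]
\item Choose a rule that forecasts each stimulus from the previous ones
and from finitely many features of nearby rows.
\item Compute the likelihood ratio of these forecasts to the true
transition probabilities.
\item Fill in the unseen entries so as to make this ratio as small as
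possible.
\item Average the result over a list of forecasting rules.
\end{enumerate}

If $\tau$ is correct, the true table is useless for forecasting, so the
average stays bounded. If the average is large, then every way of
completing the table reveals something about the stimuli, and we discard
$\tau$. Step 3 looks very conservative. We shall prove that it loses
nothing at the exponential scale.

The period of the chain matters for a simple reason. The two chains of
\citet{Duarte} repeat a fixed bar,
\[
2\ 1\ 1\quad\text{(Ternary)},\qquad\qquad 2\ 1\ 0\ 1\quad\text{(Quaternary)},
\]
and turn each $1$ into a $0$ independently with probability
$\epsilon\in(0,1)$. Here $2$, $1$ and $0$ are a strong beat, a weak beat
and a silence. A background rhythm as long as the bar has probability
$1/3$ or $1/4$ of starting in step with it, and then stays in step
forever. It can imitate any dependence on the position in the bar. We
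shall see that this is the only obstruction.

\section{Responses driven by a context tree}
\label{sec:model}

Let $A$ be a finite alphabet. Throughout, $X=(X_k)_{k\in\Z}$ is a
stationary context tree model with a finite tree and known law $\mu$. In
particular it is a Markov chain of some order $L\ge1$. A string is
\emph{admissible} if it has positive probability. Let $\cS$ be the set of
admissible strings of length $L$, and let $\Sigma\subset A^\Z$ be the set
of sequences all of whose substrings are admissible. We write
\[
S_k=X_{k-L+1}^k,\qquad p(a\mid s)=\mu(X_1=a\mid S_0=s),\qquad
p_k=p(X_k\mid S_{k-1}).
\]
We assume that $(S_k)$ is irreducible on $\cS$, and denote its period by
$d$. The \emph{phase} $\Phi_k\in\Z/d\Z$ is the cyclic class of $S_k$.
Thus $\Phi_0$ is uniform and $\Phi_{k+1}=\Phi_k+1$.

\begin{definition}
A \emph{tree} is specified by a finite set of admissible strings, its
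\emph{internal nodes}, which is closed under taking suffixes. Its
\emph{contexts} are the admissible strings that are not internal but
whose proper suffixes all are. We identify a tree $\tau$ with its set of
contexts. Its height $\ell(\tau)$ is the greatest length of a context,
and $c_\tau(k)$ is the context that is a suffix of $X_{\le k}$.
\end{definition}

The tree without internal nodes is $\{\emptyset\}$. We fix a list of all
trees in order of nondecreasing number of internal nodes, and write
$\tau<\tau'$ if $\tau$ comes earlier in the list.

The responses $Y_k$ take values in a standard Borel space $F$, for
instance $L^2([0,T])$. Put $Z_k=(X_k,Y_k)$. We observe $Z_1^n$. A
\emph{recording} is a law of $(X,Y)$ under which $X$ has law $\mu$. An
\emph{ergodic recording} is one that is stationary and ergodic.

\begin{definition}
A \emph{background} for $\tau$ is a random array
$\xi=(\xi_k(w):k\in\Z,\,w\in\tau)$ with entries in $F$. It produces the
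responses
\begin{equation}\label{eq:read}
Y_k=\xi_k(c_\tau(k)),\qquad k\in\Z.
\end{equation}
A recording is \emph{driven by $\tau$} if it can be produced in this way
with $\xi$ independent of $X$. It is \emph{driven by $\tau$ and the phase}
if it can be produced with $\xi$ and $X$ conditionally independent given
$\Phi_0$. We denote these sets of recordings by $\cH_\tau$ and
$\cH_\tau^\Phi$.
\end{definition}

We have $\cH_\tau\subset\cH_\tau^\Phi$, with equality if $d=1$.
Backgrounds need not be stationary. For example, $\cH_\tau$ contains the
law of $Y_k=m(c_\tau(k))+\eta_k$ for every noise process $\eta$
independent of $X$. A \emph{test of level $\alpha$ for $\tau$} is a
measurable function $\psi(Z_1^n)\in[0,1]$ with $\E_P\psi\le\alpha$ for all
$P\in\cH_\tau$.

\begin{definition}
A recording is \emph{conditionally independent}, with tree $\bar\tau$ and
laws $(Q^u:u\in\bar\tau)$, if given $X$ the $Y_k$ are independent with
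laws $Q^{c_{\bar\tau}(k)}$.
\end{definition}

This is the model of \citet{Duarte}, without their conditions on the
$Q^u$. Such a recording is ergodic and belongs to $\cH_{\bar\tau}$.

Any responses can be written as in \eqref{eq:read} if $\xi$ may depend on
$X$. The next definition measures how much dependence is needed. Let
$\cP$ be the set of all stationary laws on $\Sigma\times F^\Z$, with any
law for $X$.

\begin{definition}
For $R\in\cP$, let $\cM_\tau(R)$ be the set of stationary laws $\nu$ of
$(X,\xi)$ under which \eqref{eq:read} gives $(X,Y)$ the law $R$. Put
\[
J(\nu)=\E_\nu\log\frac{\nu(X_0\mid X_{<0},\xi)}{p_0},
\qquad
I_\tau(R)=\inf_{\nu\in\cM_\tau(R)}J(\nu).
\]
\end{definition}

If $X$ has law $\mu$, then $J(\nu)$ is the conditional mutual information
of $X_0$ and $\xi$ given $X_{<0}$, that is, the information per stimulus
carried by the background.

\section{Statistical selection and its error exponents}
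\label{sec:selection}

Fix a sequence of Borel sets that separates the points of $F$. Their
indicators at $y$ are the \emph{digits} of $y$, and we identify $y$ with
its digit sequence in $\{0,1\}^\N$. In $L^2([0,T])$ one can use the sets
$\{y:\langle y,h\rangle\le t\}$, with $t$ rational and $h$ in a countable
dense set.

\begin{definition}
A \emph{forecaster} of range $r$ for $\tau$ is a strictly positive
probability vector $g$ on $A$ that is a function of $X_{-r}^{-1}$ and of
the first $r$ digits of $\xi_l(w)$, for $|l|\le r$ and $w\in\tau$. We
write $g_k(X,\xi)$ for the probability it gives to $X_k$ when its
arguments are centered at time $k$.
\end{definition}

List the forecasters with rational values as $g^1,g^2,\dots$, and assign
them ranges $r_j\ge\max\{L,\ell(\tau)\}$. The \emph{evidence against
$\tau$} is
\begin{equation}\label{eq:E}
E_n(\tau)=\sum_{j=1}^n2^{-j}\,\min_\zeta
\prod_{k=r_j+1}^n\frac{g^j_k(X,\zeta)}{p_k}.
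\end{equation}
The minimum is over arrays $\zeta$ of digit sequences such that
$\zeta_k(c_\tau(k))=Y_k$ for $\ell(\tau)<k\le n$. Empty products equal
one. Each minimum involves finitely many digits and is a function of
$Z_1^n$. For fixed $j$, dynamic programming computes it in time linear in
$n$. The constant grows very quickly with the range, and we make no claim
of practical efficiency.

\medskip\noindent\textbf{Selection procedure.}
Choose $a_n>0$ with $a_n\to\infty$ and $a_n/n\to0$. Go through the list
of trees, and return the first tree $\hat\tau_n$ with
$E_n(\hat\tau_n)\le e^{a_n}$.
\medskip

The procedure stops, because $E_n(\tau)\le1$ when $\ell(\tau)\ge n$.

\begin{thm}\label{thm:rate}
Let $\tau$ be a tree.
\begin{enumerate}
\item If $P\in\cH_\tau^\Phi$, then
$P(\sup_nE_n(\tau)\ge1/\alpha)\le\alpha$ for all $\alpha>0$. Moreover,
every test $\psi$ of level $\alpha$ for $\tau$ satisfies
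$\E_P\psi\le d\alpha$.
\item For every ergodic recording $P$,
\[
\lim_{n\to\infty}\frac1n\log E_n(\tau)=I_\tau(P)\qquad P\text{-a.s.},
\]
and $I_\tau(P)=0$ if and only if $P\in\cH_\tau^\Phi$.
\item Let $P$ be an ergodic recording and $\lambda>I_\tau(P)$. If
$\psi_n(Z_1^n)$ are tests of level $e^{-n\lambda}$ for $\tau$, then
$\E_P\psi_n\to0$.
\end{enumerate}
\end{thm}

The test that rejects when $E_n(\tau)>e^{n\lambda}$ thus has level
$e^{-n\lambda}$, and its power tends to one for $\lambda<I_\tau(P)$. By
(c), a test designed with full knowledge of $P$ cannot go beyond this
rate.

For conditionally independent recordings we can also find how fast the
power tends to one. Let $P$ be such a recording, with tree $\bar\tau$ and
laws $Q^u$. Write $\KL$ for relative entropy, and define, for $R\in\cP$
and $\lambda\ge0$,
\begin{align*}
h(R\mid P)&=\E_R\KL\big(R(Z_0\in\cdot\mid Z_{<0})\,\big\|\,
P(Z_0\in\cdot\mid Z_{<0})\big),\\
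B_\tau(\lambda)&=\inf\{h(R\mid P):R\in\cP,\ I_\tau(R)\le\lambda\}.
\end{align*}
Here $P(Z_0\in\cdot\mid Z_{<0})$ is the kernel that draws $X_0$ from
$p(\cdot\mid S_{-1})$ and then $Y_0$ from $Q^{c_{\bar\tau}(0)}$.

For an admissible string $s$ and a phase $i$, let $\mu(s,i)$ be the
probability that $X_{\le0}$ ends in $s$ and $\Phi_0=i$. Let
$\theta_{s,i}(u)$ be the conditional probability of $c_{\bar\tau}(0)=u$
given this event. Let $q_u$ be the density of $Q^u$ with respect to
$\rho=\sum_uQ^u$, and set
\begin{equation}\label{eq:kappa}
\kappa(s)=-\sum_{i:\,\mu(s,i)>0}\mu(s,i)\,
\log\int\prod_{u\in\bar\tau}q_u^{\theta_{s,i}(u)}\,d\rho\ \in[0,\infty],
\end{equation}
with $0^0=1$. By H\"older's inequality, $\kappa(s)>0$ exactly when two
contexts with different laws can occur together with $s$ \emph{at the
same phase}.

\begin{thm}\label{thm:trade}
Let $P$ be a conditionally independent recording and $\tau$ any tree.
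\begin{enumerate}
\item If $\lambda_n\to\lambda\ge0$, then
\[
\limsup_{n\to\infty}\frac1n\log P\big(E_n(\tau)\le e^{n\lambda_n}\big)
\le-B_\tau(\lambda).
\]
\item If $\lambda>0$ and $\psi_n(Z_1^n)$ are tests of level
$e^{-n\lambda}$ for $\tau$, then
\[
\liminf_{n\to\infty}\frac1n\log\E_P(1-\psi_n)\ge-B_\tau(\lambda-).
\]
The left limit $B_\tau(\lambda-)$ equals $B_\tau(\lambda)$ for all
$\lambda>0$ with at most one exception. There is no exception if the
$Q^u$ are mutually absolutely continuous.
\item $B_\tau(0)=\sum_{w\in\tau}\kappa(w)$.
\end{enumerate}
\end{thm}

We now turn to selection. For a recording $P$, let $\tau^*$ be the first
tree in the list with $P\in\cH_{\tau^*}^\Phi$, if there is one. When
$d=1$, it is a smallest tree that drives the response.

\begin{thm}\label{thm:select}
\leavevmode
\begin{enumerate}
\item If $P\in\cH_\tau^\Phi$, then $P(\hat\tau_n>\tau)\le e^{-a_n}$ for
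every $n$.
\item For every ergodic recording, almost surely $\hat\tau_n=\tau^*$ for
all large $n$. If $\tau^*$ does not exist, then almost surely each tree is
selected only finitely often.
\item If $P$ is conditionally independent, the internal nodes of $\tau^*$
are the strings $s$ with $\kappa(s)>0$. If there is at least one, then
\[
\lim_{n\to\infty}\frac1n\log P(\hat\tau_n<\tau^*)=-\kappa^*,
\qquad
\kappa^*=\min\{\kappa(s):\kappa(s)>0\}.
\]
\item Let $\tilde\tau_n(Z_1^n)$ be any rule such that
$R(\tilde\tau_n\le\tau)\to1$ for every tree $\tau$ and every stationary
$R\in\cH_\tau$. Then, in the setting of \textup{(c)},
\[
\liminf_{n\to\infty}\frac1n\log P(\tilde\tau_n<\tau^*)\ge-\kappa^*.
\]
If $d=1$, it suffices that the rule have this property for conditionally
independent $R$ with tree $\tau$.
\end{enumerate}
\end{thm}

\begin{remark}
Let $d=1$. Then $\tau^*=\bar\tau$ as soon as every terminal branch of
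$\bar\tau$ contains two contexts with different laws. The last sentence
of (d) applies to every rule that is consistent over all conditionally
independent recordings. Protection against arbitrary backgrounds therefore
costs nothing in the underestimation exponent. When $d>1$, its exact cost
is the conditioning on the phase in \eqref{eq:kappa}.
\end{remark}

\section{Case studies}
\label{sec:case}

\subsection{The Ternary and Quaternary experiments}

The stationary versions of the two chains of Section~\ref{sec:informal}
have periods $3$ and $4$. The phase is the number of steps since the last
strong beat. Their trees are
\[
\tau_{ter}=\{00,10,20,01,11,21,2\},\qquad
\tau_{qua}=\{000,100,200,10,20,01,21,2\}.
\]
Let $\tau_{qua}^-$ be obtained from $\tau_{qua}$ by replacing $01$ and
$21$ with the single context $1$. This branch matters:
\citet{Hernandez} single out its retrieval as evidence of learning that
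goes beyond a reaction to surprise.

\begin{proposition}\label{prop:eeg}
Consider one run of any length.
\begin{enumerate}
\item For the Quaternary chain, every test of level $\alpha$ for
$\tau_{qua}^-$ has power at most $4\alpha$ against every recording driven
by $\tau_{qua}$.
\item For either chain, suppose that
$Y_k=f\big(X_k,\,p(\cdot\mid S_{k-1}),\,p(\cdot\mid S_k),\,\eta_k\big)$,
with $f$ measurable and $\eta$ independent of $X$. Then every test of
level $\alpha$ for the memoryless tree $\{0,1,2\}$ has power at most
$d\alpha$.
\item Let a strong beat be repeated with probability $\gamma\in(0,1)$;
that is, replace $p(\cdot\mid2)$ by
$(1-\gamma)p(\cdot\mid2)+\gamma\delta_2$. Each chain keeps its contexts
and becomes aperiodic. For every ergodic recording, the evidence against
every tree that does not drive it then grows exponentially.
\end{enumerate}
\end{proposition}

Part (b) describes a listener who knows the chain perfectly and reacts to
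the sound, to its surprise and to the forecast of the next one. In a
single run this listener cannot be reliably told from one who has no
memory and has a rhythm of their own.

This does not show that the published conclusions are false. It shows
that the retrieval of this branch rests on assumptions about the
background, or on replication, and not on the length of a run. For $N$
independent runs with independent uniform initial phases, the same proof
gives the bound $d^N\alpha$. We have not reanalyzed the data.

To see what (c) gains, suppose that $Q^{01}$ and $Q^{21}$ are Gaussian
with a common covariance, and that their means are at Cameron--Martin
distance $\delta<\infty$. For the original Quaternary chain
$\kappa(1)=0$. For the modified chain each of the two contexts has
probability $(1-\epsilon)(1-\gamma)/(4-3\gamma)$, and
$\int\sqrt{q_{01}q_{21}}\,d\rho=e^{-\delta^2/8}$. Hence
\[
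\kappa(1)=\frac{(1-\epsilon)(1-\gamma)}{4(4-3\gamma)}\,\delta^2 .
\]

\subsection{A memory that conditional randomization does not see}

Let $X$ and $U$ be independent sequences of fair bits. Write $\oplus$ for
addition modulo $2$, and put
\begin{equation}\label{eq:box}
Y_k=(U_k,\ U_{k-1}\oplus X_{k-1}X_k).
\end{equation}
This is a chain of the correlations introduced by \citet{Popescu}. Each
$Y_k$ is independent of $X$, so single chunks have the same law in all
contexts.

\begin{proposition}\label{prop:gold}
For every set $\mathcal T$ of times, the law of $(Y_k)_{k\in\mathcal T}$
given $X$ depends only on $(X_k)_{k\in\mathcal T}$. Nevertheless, for the
memoryless tree $\tau=\{0,1\}$, the recording $P$ defined by
\eqref{eq:box} satisfies
\[
I_\tau(P)=\log(2/\varphi)>0,\qquad\varphi=(1+\sqrt5)/2 .
\]
\end{proposition}

A conditional randomization test of $\tau$ chooses a set of times without
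looking at the responses, keeps the stimuli and responses at those times,
and resamples other stimuli. By the first assertion it rejects with
probability at most its level. By Theorem~\ref{thm:rate},
$E_n(\tau)=(2/\varphi)^{n+o(n)}$ almost surely.

\appendix
\section{Mathematical proofs}

We begin with two reductions. The digits identify $F$ with a Borel subset
of $\{0,1\}^\N$. Consider the map that fixes $F$ and sends its complement
to one point of $F$. Applied to a background, it leaves $F$-valued
responses unchanged, preserves independence and conditional independence,
and does not increase $J$. Composing a test with it preserves the level.
Also, every $R$ with $h(R\mid P)<\infty$ has responses in $F$. We may
therefore assume $F=\{0,1\}^\N$. All spaces of sequences are then compact
and metrizable, and so are the spaces of laws on them, with the weak
topology.

Next, lengthening the states $S_k$ changes neither irreducibility, nor the
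period, nor the phase, nor $p_k$. Keeping $E_n$ as defined, we may
therefore assume that $L$ is at least the height of each of the finitely
many trees in a given argument.

\subsection{Proof of Theorem \ref{thm:rate}}

The theorem will follow from Propositions
\ref{prop:dual}--\ref{prop:null}. Let $\sigma$ denote the shift, and for a
sequence $z$ put $\hat R_n(z)=n^{-1}\sum_{k=1}^n\delta_{\sigma^kz}$.

\begin{proposition}\label{prop:dual}
The infimum defining $I_\tau$ is attained, and $I_\tau$ is bounded,
nonnegative, convex and lower semicontinuous. With
$G(\nu,g)=\E_\nu\log(g_0/p_0)$,
\begin{equation}\label{eq:dual}
I_\tau(R)=\sup_j\min_{\nu\in\cM_\tau(R)}G(\nu,g^j).
\end{equation}
\end{proposition}

\begin{proof}
Write $H_\nu$ for Shannon entropy. Then
\begin{equation}\label{eq:J}
\begin{split}
J(\nu)&=-\E_\nu\log p_0-H_\nu(X_0\mid X_{<0},\xi)\\
&=\E_\nu\KL\big(\nu(X_0\in\cdot\mid X_{<0},\xi)\,\|\,p(\cdot\mid S_{-1})\big).
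\end{split}
\end{equation}
Since $p_0$ is bounded below on $\Sigma$, $J$ is bounded and nonnegative.
Let $\mathcal G_r$ be the finite $\sigma$-field generated by the arguments
of a forecaster of range $r$. The infimum of $-\E_\nu\log g_0$ over these
forecasters is $H_\nu(X_0\mid\mathcal G_r)$. By martingale convergence it
decreases to $H_\nu(X_0\mid X_{<0},\xi)$. Hence $J(\nu)=\sup_gG(\nu,g)$.

The function $\log(g_0/p_0)$ is continuous, so $G(\cdot,g)$ is affine and
continuous. Thus $J$ is convex and lower semicontinuous. The map
$(X,\xi)\mapsto(X,Y)$ is continuous and commutes with the shift, so
$\cM_\tau(R)$ is compact and convex. It is nonempty, since we may take
$\xi_k(w)=Y_k$ for all $w$. This gives attainment and convexity. If
$R_m\to R$, any limit point of minimizers for $R_m$ lies in
$\cM_\tau(R)$. This gives lower semicontinuity.

The minimax theorem of \citet{Fan} allows a minimum over a compact convex
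set and a supremum over a convex set to be exchanged, provided the
function is convex and lower semicontinuous in the first variable and
concave in the second. The forecasters form a convex set, and
$G(\nu,\cdot)$ is concave. So $I_\tau(R)=\sup_g\min_\nu G(\nu,g)$.
Finally, each $\log g_0$ is a uniform limit of functions $\log g_0^j$.
\end{proof}

\begin{proposition}\label{prop:path}
Let $z^{(n)}=(x^{(n)},y^{(n)})\in\Sigma\times F^\Z$. Suppose that
$\hat R_n(z^{(n)})\to R$ along a sequence of integers $n$. If $E_n(\tau)$
is computed from $z^{(n)}$, then along that sequence
\[
\liminf\frac1n\log E_n(\tau)\ge I_\tau(R).
\]
\end{proposition}

\begin{proof}
Pass to a subsequence that realizes the lower limit. Fix $j$, and let
$\zeta^{(n)}$ attain the $j$th minimum in \eqref{eq:E}. Along a further
subsequence, $\hat R_n(x^{(n)},\zeta^{(n)})$ converges to a stationary law
$\nu$. The responses produced by $\zeta^{(n)}$ agree with $y^{(n)}$ at
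times $\ell(\tau)<k\le n$, so $\nu\in\cM_\tau(R)$. The logarithm of the
$j$th term of \eqref{eq:E} equals
\[
n\int\log(g^j_0/p_0)\,d\hat R_n(x^{(n)},\zeta^{(n)})+O(1).
\]
The lower limit is therefore at least $G(\nu,g^j)$, and so at least the
minimum of $G(\cdot,g^j)$ over $\cM_\tau(R)$. Now take the supremum over
$j$ and use \eqref{eq:dual}.
\end{proof}

The next statement is the Markov case of a known fact about joinings of
maximal entropy; see \citet{GTW}. We give the short direct proof.

\begin{proposition}\label{prop:zero}
If $X$ has law $\mu$ and is conditionally independent of $\xi$ given
$\Phi_0$, then their joint law $\nu$ satisfies
\begin{equation}\label{eq:innov}
\nu(X_k=\cdot\mid X_{<k},\xi)=p(\cdot\mid S_{k-1})
\qquad\text{for all }k\in\Z.
\end{equation}
For stationary $\nu$ the converse holds, and \eqref{eq:innov} is
equivalent to $J(\nu)=0$.
\end{proposition}

\begin{proof}
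For every $k$, the phase $\Phi_0$ is a function of $X_{<k}$. This gives
the first assertion. For stationary $\nu$, the equivalence with
$J(\nu)=0$ follows from \eqref{eq:J}.

Suppose that $\nu$ is stationary and satisfies \eqref{eq:innov}. Then $X$
is a stationary chain with transition probabilities $p$, so it has law
$\mu$. Let $D$ be an event that depends on finitely many stimuli. For all
large $m$,
\[
\nu(D\mid X_{\le-m},\xi)=\mu(D\mid S_{-m}).
\]
By the convergence theorem for finite irreducible chains of period $d$,
the right side converges uniformly to $\mu(D\mid\Phi_0)$ as $m\to\infty$.
Taking conditional expectations given $(\Phi_0,\xi)$ yields
$\nu(D\mid\Phi_0,\xi)=\mu(D\mid\Phi_0)$.
\end{proof}

\begin{proposition}\label{prop:null}
\leavevmode
\begin{enumerate}
\item If $P\in\cH_\tau^\Phi$, then $P\le dP'$ for some $P'\in\cH_\tau$. If
the pair $(X,\xi)$ producing $P$ is stationary, so is $P'$.
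\item Let $(S_0,\xi)$ have any joint law. Given them, draw
$X_1,X_2,\dots$ according to $p$, and define $Y_1,Y_2,\dots$ by
\eqref{eq:read}. Then every test of level $\alpha$ for $\tau$ has
expectation at most $C\alpha$, where $C=1/\min_{s\in\cS}\mu(S_0=s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu_\xi$ be the law of $\xi$. In (a), let $\mu_i$ and $\nu_i$ be the
laws of $X$ and $\xi$ given $\Phi_0=i$. The joint law is
\[
\frac1d\sum_i\mu_i\otimes\nu_i\le\frac1d\sum_{i,i'}\mu_i\otimes\nu_{i'}
=d\,(\mu\otimes\nu_\xi).
\]
Take for $P'$ the recording produced by $\mu\otimes\nu_\xi$. In (b), the
conditional probability of $S_0=s$ given $\xi$ is at most
$1\le C\mu(S_0=s)$. The law of $(S_0,X_1^n,\xi)$ is therefore at most $C$
times its law under $\mu\otimes\nu_\xi$, and this triple determines
$Z_1^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For any background $\xi$ producing $Y$, put
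\[
M_n=\sum_{j\ge1}2^{-j}\prod_{k=r_j+1}^n\frac{g_k^j(X,\xi)}{p_k}.
\]
Since $\xi$ competes in each minimum in \eqref{eq:E}, we have
$E_n(\tau)\le M_n$. Let $\mathcal F_n$ be generated by $(X_{\le n},\xi)$.

(a) By \eqref{eq:innov}, each factor $g_k^j/p_k$ has conditional
expectation at most one given $\mathcal F_{k-1}$. So $(M_n)$ is a
nonnegative supermartingale with $M_0=1$, and Ville's inequality gives the
first claim. The second is Proposition~\ref{prop:null}(a).

(b) By the ergodic theorem, $\hat R_n(Z)\to P$ almost surely.
Proposition~\ref{prop:path} then gives
$\liminf n^{-1}\log E_n(\tau)\ge I_\tau(P)$ almost surely. Choose
$\nu\in\cM_\tau(P)$ with $J(\nu)=I_\tau(P)$, and put
\[
v_k=\nu(X_k\mid X_{<k},\xi),\qquad
\Lambda_n=\sum_{k=1}^n\log\frac{v_k}{p_k}.
\]
Under $\nu$ the summands are stationary and integrable. Hence
$\Lambda_n/n$ converges almost surely to a random variable $\Lambda$ with
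mean $I_\tau(P)$. Now
\[
M_ne^{-\Lambda_n}=\sum_j2^{-j}\prod_{k=1}^{\min\{n,r_j\}}\frac{p_k}{v_k}
\prod_{k=r_j+1}^n\frac{g_k^j}{v_k}
\]
is a nonnegative supermartingale under $\nu$, so it is almost surely
bounded. Therefore
\[
I_\tau(P)\le\liminf\frac1n\log E_n(\tau)
\le\limsup\frac1n\log E_n(\tau)\le\Lambda\qquad\nu\text{-a.s.}
\]
Since $\E_\nu\Lambda=I_\tau(P)$, all these quantities are almost surely
equal. In particular,
\begin{equation}\label{eq:Lambda}
\Lambda_n/n\to I_\tau(P)\qquad\nu\text{-a.s.}
\end{equation}
If $I_\tau(P)=0$, Proposition~\ref{prop:zero} applied to $\nu$ gives
$P\in\cH_\tau^\Phi$. Conversely, if $P\in\cH_\tau^\Phi$, then $E_n(\tau)$
is almost surely bounded by (a), so $I_\tau(P)=0$.

(c) Keep the same $\nu$. Define $\nu'$ by giving $(X_{\le0},\xi)$ its law
under $\nu$ and drawing $X_1,X_2,\dots$ according to $p$. On
$\mathcal F_n$ the density of $\nu$ with respect to $\nu'$ is
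$e^{\Lambda_n}$. For $I_\tau(P)<\lambda'<\lambda$,
Proposition~\ref{prop:null}(b) gives
\[
\E_P\psi_n\le\nu(\Lambda_n>n\lambda')+e^{n\lambda'}\E_{\nu'}\psi_n
\le\nu(\Lambda_n>n\lambda')+Ce^{-n(\lambda-\lambda')}.
\]
This tends to zero by \eqref{eq:Lambda}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trade}}

Under $P$, the pairs $(S_k,Y_k)$ form a Markov chain. Its kernel $\Pi$
draws the next state and then a response whose law depends only on that
state. Since $(S_k)$ is irreducible, there is a constant $c$ such that
$\Pi(z,\cdot)\le c\sum_{m=1}^{|\cS|}\Pi^m(z',\cdot)$ for all $z,z'$. This
is Assumption (U) of \citet[Section 6.3]{DZ}. We use the following part of
the Donsker--Varadhan theorem for such chains \citep[Section 6.5]{DZ}. The
function $h(\cdot\mid P)$ is convex and lower semicontinuous on $\cP$, and
for every closed set $\cC$ of laws,
\begin{equation}\label{eq:ldp}
\limsup\frac1n\log P(\hat R_n(Z)\in\cC)\le
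-\inf_{R\in\cC\cap\cP}h(R\mid P).
\end{equation}

We also use the usual change of measure. Suppose that $R_n\ll P_n$, that
$R_n(\log(dR_n/dP_n)\le nb)\to1$, and that $0\le f_n\le1$ satisfies
$\E_{R_n}f_n\to1$. Restricting to the event on which the density is at
most $e^{nb}$ gives
\begin{equation}\label{eq:change}
\E_{P_n}f_n\ge e^{-nb}(1-o(1)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
(a) The set $\cC=\{R\in\cP:I_\tau(R)\le\lambda\}$ is compact. It is
nonempty, since it contains the recordings with constant response. Let
$\cC^\delta$ be its closed $\delta$-neighborhood in a metric for the weak
topology. For all large $n$,
\[
\{E_n(\tau)\le e^{n\lambda_n}\}\subset\{\hat R_n(Z)\in\cC^\delta\}.
\]
Otherwise, by compactness, there would be sequences $z^{(n)}$ in the left
set whose empirical laws converge along a subsequence to a stationary
$R\notin\cC$. This would contradict Proposition~\ref{prop:path}. Apply
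\eqref{eq:ldp} to $\cC^\delta$ and let $\delta\downarrow0$. By compactness
and lower semicontinuity, the infima converge to $B_\tau(\lambda)$.

(b) Fix $R\in\cP$ with $I_\tau(R)<\lambda$ and $h(R\mid P)<\infty$. It is
enough to prove the bound with $h(R\mid P)$ in place of
$B_\tau(\lambda-)$. Replace $R$ by $(1-\eta)R+\eta P$ with $\eta>0$ small.
By convexity, this keeps $I_\tau(R)<\lambda$ and does not increase
$h(R\mid P)$. Choose $\nu\in\cM_\tau(R)$ with $J(\nu)=I_\tau(R)$. Then
choose an integer $m$ coprime to $d$ and a number $\lambda'$ such that
\[
J(\nu)+m^{-1}\log|\cS|<\lambda'<\lambda .
\]

As $\nu$ need not be ergodic, we rebuild it in blocks. Define a law
$\tilde\nu$ as follows. Draw $S_0$ from its law under $\nu$. For
$b=0,1,\dots$, given the past, draw the block $(X,\xi)_{bm+1}^{bm+m}$ from
$\nu((X,\xi)_1^m\in\cdot\mid S_0=s)$ with $s=S_{bm}$. Then $(S_{bm})_b$ is
a stationary Markov chain with transition matrix
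$R(S_m=\cdot\mid S_0=\cdot)$. It is irreducible, because $R\ge\eta P$ and
the $m$-step stimulus chain is irreducible when $\gcd(m,d)=1$. Given this
chain, the blocks are independent, each with a law determined by its two
end states. So the blocks, with their initial states, form a stationary
ergodic sequence.

We first show that the tests accept under $\tilde\nu$. Define $\nu'$ by
giving $S_0$ the same law, drawing the stimuli according to $p$, and
taking the blocks of $\xi$ to be i.i.d.\ with law $\nu(\xi_1^m\in\cdot)$,
independent of the stimuli and of $S_0$. The density of $\tilde\nu$ with
respect to $\nu'$ on finitely many blocks is a product over the blocks,
whose first factor is
\[
\frac{\nu(S_0,X_1^m\mid\xi_1^m)}{\nu(S_0)\,p_1\cdots p_m}.
\]
The logarithm of this factor has mean
\[
H_\nu(S_0)-H_\nu(S_0\mid\xi_1^m)-H_\nu(X_1^m\mid S_0,\xi_1^m)
-m\,\E_\nu\log p_0\le\log|\cS|+mJ(\nu).
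\]
Here we used
$H_\nu(X_1^m\mid S_0,\xi_1^m)\ge H_\nu(X_1^m\mid X_{\le0},\xi)
=mH_\nu(X_0\mid X_{<0},\xi)$. By the ergodic theorem, the density on the
first $\lceil n/m\rceil$ blocks is at most $e^{n\lambda'}$ with
$\tilde\nu$-probability tending to one. Proposition~\ref{prop:null}(b)
applies to $\nu'$, and hence
\[
\E_{\tilde\nu}\psi_n\le o(1)+Ce^{-n(\lambda-\lambda')}\to0 .
\]

We now compare the observations under $\tilde\nu$ and under $P$. Given the
past and $S_{bm}=s$, the next observed block has law
$R(Z_1^m\in\cdot\mid S_0=s)$ under $\tilde\nu$, and law
$P(Z_1^m\in\cdot\mid S_0=s)$ under $P$. The mean log-likelihood ratio of a
block is
\begin{multline*}
\E_R\KL\big(R(Z_1^m\in\cdot\mid S_0)\,\|\,P(Z_1^m\in\cdot\mid S_0)\big)\\
\le\E_R\KL\big(R(Z_1^m\in\cdot\mid Z_{\le0})\,\|\,
P(Z_1^m\in\cdot\mid S_0)\big)=m\,h(R\mid P),
\end{multline*}
by convexity and the chain rule. The likelihood ratio of $S_0$ is bounded.
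By the ergodic theorem, \eqref{eq:change} applies with $f_n=1-\psi_n$ and
any $b>h(R\mid P)$. This proves the bound.

Since $I_\tau$ and $h(\cdot\mid P)$ are convex, $B_\tau$ is convex. It is
nonincreasing and vanishes at $I_\tau(P)$. Put
$\lambda_0=\inf\{\lambda\ge0:B_\tau(\lambda)<\infty\}$. Then $B_\tau$ is
infinite to the left of $\lambda_0$ and continuous to the right, so
$\lambda_0$ is the only possible exception. If the $Q^u$ are mutually
absolutely continuous, then $B_\tau(0)<\infty$ by (c), and $\lambda_0=0$.

(c) For a probability vector $\theta$ on $\bar\tau$, put
$t=\int\prod_uq_u^{\theta(u)}d\rho$. If $t>0$, let $\Gamma_\theta$ have
density $t^{-1}\prod_uq_u^{\theta(u)}$. Every law $\Gamma$ on $F$ then
satisfies
\[
\sum_u\theta(u)\KL(\Gamma\|Q^u)=\KL(\Gamma\|\Gamma_\theta)-\log t .
\]
If $t=0$, the left side is infinite for every $\Gamma$. Consequently
\begin{equation}\label{eq:gibbs}
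\kappa(s)=\min_{(\Gamma_i)}\E_\mu\Big[
\mathbf 1\{X_{\le0}\text{ ends in }s\}\,
\KL\big(\Gamma_{\Phi_0}\|Q^{c_{\bar\tau}(0)}\big)\Big],
\end{equation}
where the minimum is over families of laws indexed by the phase.

Let $I_\tau(R)=0$. By Propositions \ref{prop:dual} and \ref{prop:zero},
$X$ has law $\mu$ under $R$, and the law of $Y_0$ given $X$ has the form
$\Gamma_{c_\tau(0),\Phi_0}$. The chain rule, convexity and
\eqref{eq:gibbs} give
\begin{align*}
h(R\mid P)
&\ge\E_R\KL\big(R(Y_0\in\cdot\mid X_0,Z_{<0})\,\|\,Q^{c_{\bar\tau}(0)}\big)\\
&\ge\E_\mu\KL\big(\Gamma_{c_\tau(0),\Phi_0}\,\|\,Q^{c_{\bar\tau}(0)}\big)
\ge\sum_{w\in\tau}\kappa(w).
\end{align*}
Conversely, let $(\Gamma_{w,i})_i$ attain \eqref{eq:gibbs} for each
$w\in\tau$. Given $X$ with law $\mu$, draw the entries $\xi_k(w)$
independently with laws $\Gamma_{w,\Phi_k}$. Call the resulting recording
$R^\tau$. The pair $(X,\xi)$ is stationary and ergodic, and its components
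are conditionally independent given $\Phi_0$. Thus
\begin{equation}\label{eq:Rtau}
R^\tau\in\cH_\tau^\Phi,\qquad I_\tau(R^\tau)=0,\qquad
h(R^\tau\mid P)=\sum_{w\in\tau}\kappa(w).
\end{equation}
This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:select}}

\begin{proof}
(a) The event $\hat\tau_n>\tau$ implies $E_n(\tau)>e^{a_n}$. Apply
Theorem~\ref{thm:rate}(a).

(b) If $P\notin\cH_\tau^\Phi$, then $E_n(\tau)$ grows exponentially by
Theorem~\ref{thm:rate}(b). As $a_n/n\to0$, such a tree is almost surely
discarded for all large $n$. If $\tau^*$ exists, only finitely many trees
precede it. Moreover $E_n(\tau^*)$ is almost surely bounded, while
$a_n\to\infty$.

(c) and (d). By \eqref{eq:gibbs}, $\kappa(s)\ge\kappa(s')$ whenever $s$ is
a suffix of $s'$, and $\kappa(s)=0$ unless $s$ is an internal node of
$\bar\tau$. So $\cN=\{s:\kappa(s)>0\}$ is finite and closed under taking
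suffixes.

If $P\in\cH_\tau^\Phi$, then $I_\tau(P)=0$, and so $B_\tau(0)=0$.
Conversely, if $B_\tau(0)=0$, then $R^\tau=P$, and $P\in\cH_\tau^\Phi$ by
\eqref{eq:Rtau}. By Theorem~\ref{thm:trade}(c), therefore,
$P\in\cH_\tau^\Phi$ exactly when no context of $\tau$ lies in $\cN$. An
admissible string that is not internal in $\tau$ has a context of $\tau$
as a suffix. So this condition says that every element of $\cN$ is
internal in $\tau$. Hence $\tau^*$ has $\cN$ as its set of internal nodes.

Assume that $\cN$ is nonempty. Each $\tau<\tau^*$ has a context in $\cN$,
so $B_\tau(0)\ge\kappa^*$. Theorem~\ref{thm:trade}(a) with
$\lambda_n=a_n/n$ and a finite union bound give
\[
\limsup\frac1n\log P(\hat\tau_n<\tau^*)\le-\kappa^* .
\]

By (a), $\hat\tau_n$ is one of the rules allowed in (d). It remains only
to prove (d), and we may assume $\kappa^*<\infty$. Choose $s$ of maximal
length with $\kappa(s)=\kappa^*$. No longer element of $\cN$ has $s$ as a
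suffix, since it would also have value $\kappa^*$. So $\cN\setminus\{s\}$
is the set of internal nodes of a tree $\tau<\tau^*$. The only context of
$\tau$ in $\cN$ is $s$, and hence $h(R^\tau\mid P)=\kappa^*$.

By Proposition~\ref{prop:null}(a), $R^\tau\le dR'$ for a stationary
$R'\in\cH_\tau$. Thus $R^\tau(\tilde\tau_n\le\tau)\to1$. If $d=1$, then
$R^\tau$ is itself conditionally independent with tree $\tau$, so the
weaker assumption gives the same conclusion. The log-likelihood ratio of
$R^\tau$ to $P$ for $(S_0,Z_1^n)$ is
\[
\sum_{k=1}^n\log
\frac{d\Gamma_{c_\tau(k),\Phi_k}}{dQ^{c_{\bar\tau}(k)}}(Y_k)
=n\kappa^*+o(n)\qquad R^\tau\text{-a.s.}
\]
Apply \eqref{eq:change} with $f_n=\mathbf 1\{\tilde\tau_n\le\tau\}$ and
any $b>\kappa^*$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:eeg} and \ref{prop:gold}}

\begin{proof}[Proof of Proposition \ref{prop:eeg}]
(a) The context $21$ occurs only at phase $1$, and $01$ only at phase $3$.
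Given a background $\xi$ for $\tau_{qua}$ that is independent of $X$, put
$\xi'_k(1)=\xi_k(21)$ if $\Phi_k=1$, and $\xi'_k(1)=\xi_k(01)$ otherwise.
Keep the other columns. Then $\xi'$ is a background for $\tau_{qua}^-$
that produces the same responses. It is a function of $(\xi,\Phi_0)$, so
it is conditionally independent of $X$ given $\Phi_0$. Apply
Theorem~\ref{thm:rate}(a).

(b) In both chains $p(\cdot\mid S_k)$ is a function of $\Phi_k$. Hence the
background
$\xi_k(a)=f(a,p(\cdot\mid S_{k-1}),p(\cdot\mid S_k),\eta_k)$ is a function
of $(\eta,\Phi_0)$. Conclude as in (a).

(c) The modified chain is a concatenation of independent bars, in each of
which the initial $2$ is replaced by a run of $2$'s of geometric length.
The transitions from the other contexts are unchanged. The state chain is
irreducible and has a loop at $2\cdots2$, so $d=1$ and
$\cH_\tau^\Phi=\cH_\tau$. Apply Theorem~\ref{thm:rate}(b).
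\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gold}]
Condition on $X$. The first coordinates $U_k$, $k\in\mathcal T$, are
independent fair bits. If $k\in\mathcal T$ and $k-1\notin\mathcal T$, the
second coordinate of $Y_k$ is a further independent fair bit. If both
times are in $\mathcal T$, it is determined by $U_{k-1}$, $X_{k-1}$ and
$X_k$. This proves the first assertion.

Take $\nu\in\cM_\tau(P)$ and write $\xi_k(x)=(u_k(x),u'_k(x))$. Almost
surely the pair $(x,x')=(X_{k-1},X_k)$ satisfies
\begin{equation}\label{eq:chsh}
u_{k-1}(x)\oplus u'_k(x')=xx'.
\end{equation}
The four pairs cannot all satisfy \eqref{eq:chsh}, since adding the four
equations gives $0=1$. Let $T_k$ be the $2\times2$ indicator matrix of the
pairs that do. It has a zero entry, so its operator norm is at most that
of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, which is
$\varphi$. Given $\xi$, the number of possible values of $X_1^n$ is at most
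\[
(1,1)\,T_2\cdots T_n\,(1,1)^{\top}\le2\varphi^{n-1}.
\]
Thus
$nH_\nu(X_0\mid X_{<0},\xi)\le H_\nu(X_1^n\mid\xi)\le\log(2\varphi^{n-1})$
for all $n$. By \eqref{eq:J}, $J(\nu)\ge\log(2/\varphi)$.

For the reverse inequality, let $(N_k)$ be the stationary binary chain of
maximal entropy with no two consecutive ones. Its entropy rate is
$\log\varphi$. Let $V$ and $W$ be sequences of fair bits, with $N,V,W$
independent, and put
\[
X_k=N_k\oplus V_k,\qquad u_k(x)=W_k\oplus xV_{k+1},\qquad
u'_k(x)=W_{k-1}\oplus xV_{k-1}\oplus V_{k-1}V_k .
\]
Then $X$ and $U=(u_k(X_k))_k$ are independent sequences of fair bits, and
\[
u_{k-1}(X_{k-1})\oplus u'_k(X_k)=X_{k-1}X_k\oplus N_{k-1}N_k=X_{k-1}X_k .
\]
So the law $\nu$ of $(X,\xi)$ lies in $\cM_\tau(P)$. Finally,
\[
H_\nu(X_0\mid X_{<0},\xi)\ge H(X_0\mid X_{<0},V,W)
=H(N_0\mid N_{<0})=\log\varphi ,
\]
which gives $J(\nu)\le\log(2/\varphi)$.
\end{proof}

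\end{document}
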